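\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\EDD}{EDD}
\DeclareMathOperator{\Var}{Var}

\title{Sharp limits on the value of event times for detecting monotone changes over Hawkes networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Events on a network can be recorded with their exact times or merely counted in time bins. How much sooner can a change be detected from the times than from the counts? We answer this question for stable linear Hawkes networks and monotone changes, in which the influences on each node move in one direction. Suppose the triggering delays have finite means and hazard rates at most $\beta$, and the base rates are at least $\theta\beta$. We determine the exact supremum, over networks, changes and bin widths, of the limiting speed-up as false alarms become rare. It is $1+1/(2\theta)$ when the pre-change process is Poisson. In general it is an explicit integral, which is finite exactly when $\theta>1$. For the exponential kernel with at most one expected child per event, it is $(2\theta+1)/(2\theta-1)$ when $\theta>1/2$ and infinite otherwise. A closed-form count statistic that does not use the post-change matrix comes asymptotically within these factors of the optimal delay. For Poisson-to-Hawkes changes with the exponential kernel, we also prove a comparison that holds at every false-alarm rate and every network size. The main tool is a Laplace transform inequality showing that a generalized Dickman law is extremal among the stationary excitations of all these networks.
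\end{abstract}

\section{Introduction}

Posts on a social platform, case reports and neural spikes all form streams of events over networks. A rise in the influence between nodes may signal a new trend or an outbreak, and one wants to detect it early. The simplest monitors count the events at each node in successive time bins. Li, Xie, Farajtabar, Verma and Song \cite{li} proposed to use the exact event times instead. They model the streams as a Hawkes process, maximize its likelihood ratio by an EM-like algorithm, and report delays up to $4.6$ times shorter than those of a binning baseline.

One would like to know how far such gains can go. A universal limit faces three obstacles. ({\it i}) The information that governs the optimal delay is an expectation over the stationary intensities, whose law is not explicit. ({\it ii}) The usual mean-field approximation of this information has no evident accuracy in networks that are large, nearly critical or strongly amplifying. ({\it iii}) The comparison should involve the best count-based procedure, and wide bins hide which events triggered which.

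{\bf Our contributions.} We work with stable linear Hawkes networks whose triggering delays have finite means and bounded hazard rates. As in \cite{li,wang}, the pre-change parameters are known and the excitation restarts at the change-point. Delay is measured by Lorden's criterion. One parameter $\theta$ controls the answers. For the exponential kernel $\beta e^{-\beta t}$, it is the smallest base rate divided by $\beta$.

({\it i}) For a fixed network and a growing average run length (ARL), we show that the worst-case ratio of the two optimal delays over bin widths is $I/J$. Here $I$ is the Kullback--Leibler rate and $J$ is an explicit function of the mean rates. A closed-form count statistic achieves the rate $J$ at every bin width.

({\it ii}) For monotone changes, we find the exact supremum of this ratio over all networks, and over the subclasses in Theorem~\ref{thm:gain}. This is our main result. For example, when $\theta=10$, as in Case~1 of \cite{li}, no procedure detects a Poisson-to-Hawkes change asymptotically more than $1.05$ times faster than counting does, on any network. When the pre-change process is Hawkes, the supremum is finite exactly when $\theta>1$. Networks with at most three nodes approach every supremum. Without monotonicity there is no finite bound.

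({\it iii}) For Poisson-to-Hawkes changes with the exponential kernel, we remove the asymptotics. At every ARL and on every network, counting costs a factor $O(1+1/\theta)$, up to additive terms involving the kernel's time scale and the bin width.

{\bf Related work.}
The closest works are \cite{li} and the CUSUM procedure of Wang et al.\ \cite{wang}, which comes with an analysis of its ARL and delay. Both compare with count-based charts by simulation. Score statistics are studied in \cite{zhang}, and limits for detecting abrupt jumps in the rate of a point process in \cite{bms}. The form $\log(\mathrm{ARL})/I$ of the optimal delay is due to Lorden \cite{lorden} and, for dependent data, to Lai \cite{lai}. We verify it in our model by Lai's change of measure and do not regard it as new.

Bacry et al.\ \cite{bacry} bound the error of mean-field inference by the relative variance of the intensity, which they compute for homogeneous networks. Lemma~\ref{lem:ext} bounds this variance, and the whole Laplace transform, for every network in our class. Its two extremal laws are known: the generalized Dickman law \cite{pw}, and the gamma law that appears near criticality \cite{jr,klm}. The new point is that they are extremal. Estimation from binned counts is studied in \cite{kirchner,cl}, and \cite{cl} also exploits the positive association of Hawkes processes. In one dimension, $J$ is a value of the large deviation rate function of \cite{bt}. We know of no earlier bound on the loss from binning that is uniform over networks and bin widths.

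Section~\ref{sec:model} gives the model. Section~\ref{sec:det} presents the count procedure and the optimal delays. Section~\ref{sec:limits} states the limits on the gain, Section~\ref{sec:num} evaluates them, and Section~\ref{sec:sum} concludes. The proofs are in the appendices.

\section{Model and Formulation}\label{sec:model}

\subsection{Hawkes processes over networks}

There are $d$ nodes with base rates $\mu_i>0$. The influence matrix $A=(\alpha_{ij})$ is nonnegative and has spectral radius less than one. Each $\varphi_{ij}$ is a probability density on $(0,\infty)$ with finite mean and tail $\bar\Phi_{ij}(t)=\int_t^\infty\varphi_{ij}$. The Hawkes process $N=(N^1,\dots,N^d)$ started empty at time $0$ has intensities
\begin{equation}\label{eq:int}
\lambda^i_t=\mu_i+\sum_j\alpha_{ij}\int_{(0,t)}\varphi_{ij}(t-s)\,dN^j_s .
\end{equation}
We assume throughout that, for some $\theta>0$,
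\begin{equation}\label{eq:H}
\theta\,\varphi_{ij}(t)\le\mu_j\,\bar\Phi_{ij}(t)\qquad\text{for all }i,j,t.
\end{equation}
This holds if all hazard rates $\varphi_{ij}/\bar\Phi_{ij}$ are at most $\beta$ and all base rates are at least $\theta\beta$. By the {\it exponential kernel} we mean $\varphi_{ij}(t)=\beta e^{-\beta t}$ for all $i,j$, the choice made in \cite{li}. Condition \eqref{eq:H} also covers edge-dependent kernels and the power laws $pc^p(c+t)^{-p-1}$, $p>1$, whose hazard rate is at most $p/c$.

We use the cluster representation \cite{ho}. Immigrants arrive at node $j$ at rate $\mu_j$. Every event at $j$ independently produces children at $i$ as a Poisson process with intensity $\alpha_{ij}\varphi_{ij}$. An immigrant and its descendants form a cluster. Letting immigrants arrive on the whole real line gives the stationary version, which is ergodic.

\subsection{Change-point and performance metrics}

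Under $\P_\infty$ the data follow \eqref{eq:int} forever. Under $\P_\kappa$ they follow \eqref{eq:int} until time $\kappa$. After $\kappa$ they follow an independent Hawkes process, started empty, with the same base rates and kernels and another stable matrix $A^*\ne A$. In particular, $\P_0$ is the law of the post-change process.

The change is {\it monotone} if each row of $A^*-A$ is either nonnegative or nonpositive. This includes the Poisson-to-Hawkes change $A=0$ and every increase of the influence matrix. It is {\it proportional} if, for each $i$, the $i$th rows of $A$ and $A^*$ are nonnegative multiples of one nonnegative vector. Proportional changes are monotone, and they include all changes with $A=0$ or $d=1$.

Let $\F_t$ be the history of the data up to time $t$. A stopping time $T$ has ARL $\E_\infty T$ and expected detection delay
\[
\EDD(T)=\sup_{\kappa\ge0}\ \operatorname{ess\,sup}\ \E_\kappa[(T-\kappa)^+\mid\F_\kappa].
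\]
Let $\D(\gamma)$ be the infimum of $\EDD(T)$ subject to $\E_\infty T\ge\gamma$. For a bin width $\Delta$, let $n_k=N((k-1)\Delta,k\Delta]\in\mathbb Z_+^d$. A {\it binned rule} stops only at multiples of $\Delta$, and decides at time $k\Delta$ from $n_1,\dots,n_k$. Let $\D_\Delta(\gamma)$ be the same infimum over binned rules. Rules in both classes may depend on $A^*$. The {\it gain from event times} is
\[
G=\sup_{\Delta>0}\ \limsup_{\gamma\to\infty}\frac{\D_\Delta(\gamma)}{\D(\gamma)} .
\]

\subsection{Two information rates}

Write $\kl(a,b)=a\log(a/b)-a+b$, and let $|\cdot|$ denote the $\ell_1$ norm. For the stationary post-change process, set
\[
X_{ij}=\int_{(-\infty,0)}\varphi_{ij}(-s)\,dN^j_s,\qquad
\lambda_i=\mu_i+\sum_j\alpha_{ij}X_{ij},\qquad
\lambda^*_i=\mu_i+\sum_j\alpha^*_{ij}X_{ij}.
\]
The means of $\lambda^*$ and $\lambda$ are $x=(\Id-A^*)^{-1}\mu$ and $y=\mu+Ax$, and $\E X_{ij}=x_j$. Define
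\[
I=\sum_i\E\kl(\lambda_i^*,\lambda_i),\qquad J=\sum_i\kl(x_i,y_i).
\]
Jensen's inequality gives $I\ge J$. For a monotone change $x\ne y$, so $J>0$.

\section{Sequential change-point detection from counts}\label{sec:det}

The pre-change compensator of a window is almost determined by its counts. Integrating \eqref{eq:int} gives
\begin{equation}\label{eq:comp}
\int_s^t\lambda^i_r\,dr=\mu_i(t-s)+(AN(s,t])_i+R_i(s)-R_i(t),\qquad
R_i(t)=\sum_j\alpha_{ij}\int_{(0,t]}\bar\Phi_{ij}(t-r)\,dN^j_r .
\end{equation}
The sum $R(t)=\sum_iR_i(t)$ is the expected number of children still to be born to past events. At time $k\Delta$ it is at most
\[
\hat R_k=\sum_{l=1}^k\sum_{i,j}\alpha_{ij}\bar\Phi_{ij}((k-l)\Delta)\,n_l^j .
\]
For $0\le l<k$, put $n=n_{l+1}+\dots+n_k$ and $v=(k-l)\Delta\mu+An$, and define
\begin{equation}\label{eq:S}
S_{l,k}=\sum_i\kl(n^i,v^i)-(\hat R_l+\hat R_k)\max_i|n^i/v^i-1| .
\end{equation}
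The number of events of a stable stationary Hawkes process in a bounded interval has an exponential moment \cite{leblanc}. Hence we may fix $C_0$ such that $\P_\infty(|n_k|>C_0b)\le e^{-b}$ for all $k$ and all $b\ge1$. The procedure is
\begin{equation}\label{eq:T}
T_b=\inf\Big\{k\Delta:\ |n_k|>C_0b\ \text{ or }\max_{(k-b^2)^+\le l<k}S_{l,k}\ge b\Big\}.
\end{equation}
It needs no iterative optimization and does not use $A^*$.

\begin{theorem}[Optimal delays]\label{thm:delay}
Fix a model as in Section~\ref{sec:model} with $I>0$. The change need not be monotone.
\begin{enumerate}
\item[(a)] $\D(\gamma)=(1+o(1))\log\gamma/I$ as $\gamma\to\infty$.
\item[(b)] For every $\Delta$, there is a threshold $b=\log\gamma+O(\log\log\gamma)$, not depending on $A^*$, with $\E_\infty T_b\ge\gamma$. If $J>0$, then $\EDD(T_b)\le(1+o(1))\log\gamma/J$.
\item[(c)] $\liminf_{\Delta\to\infty}\liminf_{\gamma\to\infty}\D_\Delta(\gamma)/\log\gamma\ge1/J$.
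\end{enumerate}
Consequently $G=I/J$, where $1/0=\infty$.
\end{theorem}

\section{Theoretical limits}\label{sec:limits}

To bound $I/J$ we must control both the bursts and the quiet spells of the excitation. Define
\[
g(u)=1-e^{-u},\qquad \Ein(z)=\int_0^z\frac{g(u)}u\,du .
\]
Let $Z_\theta$ have the generalized Dickman law scaled to mean one:
\[
\E e^{-sZ_\theta}=\exp\{-\theta\Ein(s/\theta)\},\qquad \Var Z_\theta=\frac1{2\theta}.
\]
By Campbell's formula, this is the law of $X_{ij}/\mu_j$ when the kernel is exponential and node $j$ is a Poisson process of rate $\mu_j=\theta\beta$. The next lemma shows that no network has a more dispersed excitation in the Laplace transform order.

\begin{lemma}[Extremal laws of the excitation]\label{lem:ext}
Assume \eqref{eq:H}, and let $s\ge0$.
\begin{enumerate}
\item[(a)] Every $W=\sum_{i,j}w_{ij}X_{ij}$ with $w_{ij}\ge0$ satisfies
\[
\E e^{-sW}\le\E e^{-s(\E W)Z_\theta}\qquad\text{and}\qquad \E W^2\le\Big(1+\frac1{2\theta}\Big)(\E W)^2 .
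\]
\item[(b)] Suppose the kernel is exponential and the column sums of $A^*$ are at most one. Then every $V=\mu_i+\sum_jw_jX_{ij}$ with $0\le w_j\le1$ satisfies
\[
\E e^{-sV}\le\Big(1+\frac{s\,\E V}{2\theta}\Big)^{-2\theta}.
\]
\end{enumerate}
\end{lemma}

For $0\le\rho\le1$, define
\[
K(\theta,\rho)=\Big(1+\frac1{2\theta}\Big)\,\E\frac1{1-\rho+\rho Z_\theta}.
\]

\begin{theorem}[Largest gain from event times]\label{thm:gain}
Fix $\theta>0$. Each supremum below is over all $d$, all base rates and kernels satisfying \eqref{eq:H}, and all stable $A\ne A^*$ in the stated class.
\begin{enumerate}
\item[(i)] Over proportional changes, and also over the subclass $A=0$,
\[
\sup G=1+\frac1{2\theta}.
\]
\item[(ii)] Over monotone changes,
\[
\sup G=K(\theta,1)=\Big(\theta+\frac12\Big)\int_0^\infty e^{-\theta\Ein(z)}\,dz ,
\]
which is finite if and only if $\theta>1$. For $0<\rho<1$, the supremum over monotone changes with $\max(x_i,y_i)\le\mu_i/(1-\rho)$ for all $i$ is $K(\theta,\rho)<\infty$.
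\item[(iii)] Over monotone changes with the exponential kernel and with all column sums of $A$ and $A^*$ at most one,
\[
\sup G=\frac{2\theta+1}{2\theta-1}\quad\text{if }\theta>\frac12,\qquad \sup G=\infty\quad\text{if }\theta\le\frac12 .
\]
\item[(iv)] There is a non-monotone change with $G=\infty$.
\end{enumerate}
In every case, networks with at most three nodes, equal base rates and the exponential kernel suffice for the lower bound.
\end{theorem}

\begin{remark}[A lower bound for all procedures]
Let $K$ be a finite supremum from Theorem~\ref{thm:gain}, and fix a model in its class and a bin width. Take $b$ as in Theorem~\ref{thm:delay}(b). As $\gamma\to\infty$, every stopping time with ARL at least $\gamma$ has
\[
\EDD(T)\ge(1-o(1))\,\EDD(T_b)/K .
\]
This covers the procedures of \cite{li,wang,zhang} and any refinement of them, even one that knows $A^*$.
\end{remark}

\begin{remark}[Interpretation]
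The factor $1+1/(2\theta)$ measures the benefit of looking just after a parent has fired. The second factor in $K$ measures the benefit of looking when the node's other excitation is low. If that excitation comes from a Poisson parent of rate $\mu$, a quiet spell of length $t$ has probability $e^{-\mu t}$ and reduces it by the factor $e^{-\beta t}$. This explains the threshold $\mu=\beta$. For an increase $A^*\ge A$, the condition involving $\rho$ says that at most a fraction $\rho$ of each node's post-change events are triggered.
\end{remark}

The definition of $G$ lets $\gamma$ grow while the network stays fixed. A large network may reveal a change long before it reaches stationarity. For Poisson-to-Hawkes changes, the next result covers that regime too.

\begin{theorem}[Every ARL and every network size]\label{thm:finite}
Let $A=0$, let the kernel be exponential, and let $\mu_j\ge\theta\beta$ for all $j$. There is an absolute constant $C$ such that, for all $d$, all stable $A^*\ne0$ and all $\gamma,\Delta>0$,
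\[
\D_\Delta(\gamma)\le C\Big(1+\frac1\theta\Big)\Big(\D(\gamma)+\frac1\beta\Big)+3\Delta .
\]
\end{theorem}

By Theorem~\ref{thm:gain}(i), the factor multiplying $\D(\gamma)$ has the optimal order in $\theta$. The proof gives $C=10^6$, which we have not tried to reduce. Its binned rule uses $A^*$.

\section{Numerical examples}\label{sec:num}

The numbers in this section are evaluations of formulas or are computed from the results reported in \cite{li}. We ran no simulations.

At $\theta=2$, the suprema in (i), (iii) and (ii) are $1.25$, $5/3$ and $1.868\ldots$, respectively. The integral in (ii) is then R\'enyi's parking constant $0.74759\ldots$\,. For all $\theta>1$, the inequality $\Ein(z)\ge\log(1+z)$ gives $K(\theta,1)\le(2\theta+1)/(2\theta-2)$.

Table~\ref{tab} lists the four synthetic cases of \cite{li} in which its binning baseline detected the change. All four changes are proportional. The reported ratios compare two particular rules at ARL $10^4$, so they need not obey our asymptotic bounds. Theorem~\ref{thm:gain} shows that the excess in Cases 1 and 3 cannot persist against \eqref{eq:T} as the ARL grows. Case 4 of \cite{li}, where both baselines fail, is not monotone, in line with part (iv).

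\begin{table}[h]
\centering
\caption{Bounds on the gain in the examples of \cite{li}.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\theta$ & Bound on $G$ & Reported delay ratio\\ \hline\hline
Case 1 (one node, Poisson to Hawkes) & 10 & 1.05 & 4.60\\ \hline
Case 2 (one node, Hawkes to Hawkes) & 10 & 1.05 & 1.04\\ \hline
Case 3 (star) & 1 & 1.5 & 1.91\\ \hline
Case 5 (chain) & 1 & 1.5 & 1.30\\ \hline
\end{tabular}
\end{table}

The bounds also measure the accuracy of the mean-field information in Table~I of \cite{li}. For Poisson-to-Hawkes changes that expression equals $J$. It is therefore the information in wide bins, and it underestimates $I$ by a factor of at most $1+1/(2\theta)$. For Hawkes-to-Hawkes changes it uses $(\Id-A)^{-1}\mu$ in place of $y$, and it can overestimate $I$. In Case 2 ($\mu=10$, $\beta=1$, $\alpha=0.3$, $\alpha^*=0.5$) it equals $1.015$, whereas $0.462<J\le I\le1.05J<0.487$.

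\section{Summary}\label{sec:sum}

For monotone changes in stable Hawkes networks satisfying \eqref{eq:H}, we have determined the largest asymptotic speed-up that event times can give over binned counts. It is close to one when every node receives many immigrants per triggering delay. For Hawkes-to-Hawkes changes it is unbounded when $\theta\le1$. The worst case is approached with wide bins, and we have not determined the sharp constant at a prescribed bin width. Our comparison at finite ARL covers only Poisson-to-Hawkes changes with the exponential kernel.

\appendices

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

Put $q(u)=1/g(u)-1/u$. Then
\[
u-g(u)=u\,g(u)\,q(u),\qquad u/g(u)=1+uq(u).
\]
The function $q$ increases from $q(0)=1/2$ to $1$, because $q'(u)=u^{-2}-(2\sinh(u/2))^{-2}>0$.

{\it Part (a).} We absorb $s$ into the weights. Let $e^{-u_j(t)}$ be the expectation of $e^{-W'}$, where $W'$ is the contribution to $W$ of a cluster rooted at node $j$ at time $-t$. Apply the exponential formula for Poisson processes, first to the children of the root and then to the immigrants. This gives
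\begin{align}
u_j(t)&=\sum_iw_{ij}\varphi_{ij}(t)+\sum_i\alpha^*_{ij}\int_0^t\varphi_{ij}(t-r)\,g(u_i(r))\,dr,\label{eq:u}\\
\Psi:=-\log\E e^{-W}&=\int_0^\infty p(t)\,dt,\qquad p=\sum_j\mu_j\,g(u_j).\label{eq:Psi}
\end{align}
Let $U_j$ be the right side of \eqref{eq:u} with every $\varphi_{ij}$ replaced by $\bar\Phi_{ij}$. It is locally absolutely continuous, and almost everywhere
\[
\dot U_j=-u_j+\sum_i\alpha^*_{ij}\,g(u_i).
\]
Since $\Psi\le\E W<\infty$, each $g(u_i)$ is integrable. Hence $U_j(t)\to0$ by dominated convergence.

Set $z=\theta^{-1}\sum_jx_jU_j$, so that $z(0)=\E W/\theta$ and $z(\infty)=0$. From $A^*x=x-\mu$ we get
\begin{equation}\label{eq:z}
-\theta\dot z=p+\sum_jx_j\big(u_j-g(u_j)\big).
\end{equation}
Condition \eqref{eq:H} gives $\theta u_j\le\mu_jU_j$, and so $x_ju_j\le\mu_jz$. As $x_j\ge\mu_j$, we also have $u_j\le z$. Therefore
\[
x_j(u_j-g(u_j))=x_ju_j\,g(u_j)\,q(u_j)\le\mu_jg(u_j)\,zq(z).
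\]
Substituting in \eqref{eq:z} gives $-\theta\dot z\le p\,z/g(z)$, that is, $p\ge-\theta\frac d{dt}\Ein(z)$. Integration yields $\Psi\ge\theta\Ein(\E W/\theta)$, which is the first claim.

The variables $W$ and $(\E W)Z_\theta$ have equal means, and $2(e^{-sw}-1+sw)/s^2\uparrow w^2$ as $s\downarrow0$. The second claim follows by monotone convergence.

{\it Part (b).} Rescale time so that $\beta=1$, and hence $\mu_j\ge\theta$. Apply the above to $W=s(V-\mu_i)$. Now $U=u$, so
\begin{equation}\label{eq:ode}
\dot u_j=-u_j+\sum_k\alpha^*_{kj}\,g(u_k),
\end{equation}
with $u_j(0)=sw_j\le s$. Let $v$ solve $\dot v=-v+g(v)$, $v(0)=s$; it decreases to $0$. The system \eqref{eq:ode} is cooperative, and the column sum condition makes $(v,\dots,v)$ a supersolution. Thus $\bar u:=\max_ju_j\le v$. Since $u-g(u)$ is increasing,
\[
P:=p+\theta(v-g(v))\ge\theta g(\bar u)+\theta(\bar u-g(\bar u))=\theta\bar u .
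\]
Put $M=x\cdot u+\theta v$. By \eqref{eq:z} and $u-g(u)\le u^2/2$,
\[
-\dot M=P+\sum_jx_j(u_j-g(u_j))\le P+\frac{M\bar u}2\le P\Big(1+\frac M{2\theta}\Big).
\]
With $F(M)=2\theta\log(1+M/(2\theta))$, this says $P\ge-\frac d{dt}F(M)$. Integrating gives $\Psi+\theta s\ge F(\E W+\theta s)$. Finally, $F'\le1$ and $\mu_i\ge\theta$, so $\Psi+\mu_is\ge F(\E W+\mu_is)=F(s\,\E V)$. \qed

\section{Proof of Theorem~\ref{thm:delay}}

In this appendix, constants may depend on the model and, except in the last subsection, on $\Delta$. We use the following standard fact \cite[Ch.~VI]{bremaud}. If $N$ has intensities $\lambda^i$, and the $z^i\ge0$ are predictable and locally bounded, then
\begin{equation}\label{eq:mart}
\E\exp\Big\{\sum_i\int_s^t\log z^i\,dN^i-\sum_i\int_s^t(z^i-1)\lambda^i\,dr\Big\}\le1 .
\end{equation}

\subsection{Laws of large numbers}

Let $\lambda_t^{*i}$ be \eqref{eq:int} with $A^*$ in place of $A$. The log-likelihood ratio of $\P_0$ to $\P_\infty$ on $(0,t]$ is
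\[
\ell_t=\sum_i\int_0^t\log(\lambda^{*i}/\lambda^i)\,dN^i-\sum_i\int_0^t(\lambda^{*i}-\lambda^i)\,dr .
\]
We claim that under $\P_0$,
\begin{equation}\label{eq:lln}
\ell_t/t\to I\ \text{ in probability},\qquad N(0,t]/t\to x\ \text{ in }L^2 .
\end{equation}
For the stationary version, both limits follow from the ergodic theorem. The required moments are finite because the intensities are square integrable by Lemma~\ref{lem:ext}(a), and $|\log(\lambda_i^*/\lambda_i)|\le(\lambda_i^*+\lambda_i)/\mu_i$.

The stationary version is $N+N^-$, where $N^-$ consists of the clusters rooted before time $0$ and is independent of $N$. Finite mean delays and stability give $\E|N^-(0,\infty)|<\infty$. They also give $\E\int_0^\infty f^i\,dt<\infty$, where $f^i_t$ is the contribution of $N^-$ to $\lambda^i_t+\lambda^{*i}_t$. The two versions of $\ell_t$ differ by at most the finitely many terms at points of $N^-$, plus
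\[
\sum_i\int_0^\infty f^i\,(dN^i/\mu_i+dt).
\]
This has finite mean, since $\E\,dN^i\le x_i\,dt$. The first limit follows. The two versions of the count differ by an almost surely finite amount, and the stationary one dominates. This gives the second limit.

\subsection{A converse}

\begin{lemma}\label{lem:conv}
Fix $\Delta$. There is a constant $C_1$ with the following property. Let $L$ be a multiple of $\Delta$, and let $\delta,\eta\in(0,1)$. Suppose every event $B$ determined by the data in $(0,L]$ with $\P_0(B)\ge\delta$ has $\P_\infty(B)\ge\eta$. Then
\[
\EDD(T)\le(1-\delta)L\quad\Longrightarrow\quad\E_\infty T\le C_1L/\eta .
\]
For binned rules, it suffices to consider events determined by the bin counts.
\end{lemma}

\begin{proof}
Let $\kappa=k\Delta$. On $\{T>\kappa\}$, Markov's inequality gives $\P_\kappa(T\le\kappa+L\mid\F_\kappa)\ge\delta$. Under $\P_\infty$, given $\F_\kappa$, no past event has a child after $\kappa$ with probability $e^{-R(\kappa)}$. In that case the future is a pre-change process started empty. Hence
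\[
\P_\infty(T\le\kappa+L\mid\F_\kappa)\ge\eta e^{-R(\kappa)}\quad\text{on }\{T>\kappa\}.
\]
Let $M=\min(\lceil T/\Delta\rceil,M_0)$ for a fixed integer $M_0$. At most $L/\Delta$ values of $k$ satisfy $k\Delta<T\le k\Delta+L$. Summing over $k$, we get for every $r>0$
\[
\eta e^{-r}\,\E_\infty\#\{0\le k<M:R(k\Delta)\le r\}\le L/\Delta .
\]
Optional stopping and \eqref{eq:comp} give $\E_\infty N(0,M\Delta]\le\Delta(\Id-A)^{-1}\mu\,\E_\infty M$. Since $\sum_{a\ge0}\bar\Phi_{ij}(a\Delta)<\infty$, it follows that $\E_\infty\sum_{k<M}R(k\Delta)\le C'\E_\infty M$ for a constant $C'>0$. Take $r=2C'$. The expected number of $k<M$ with $R(k\Delta)>r$ is then at most $\E_\infty M/2$. Thus $\Delta\,\E_\infty M\le2e^rL/\eta$. Now let $M_0\to\infty$.
\end{proof}

If $\P_0(B)\ge\delta$ and $L$ is large, \eqref{eq:lln} gives
\[
\P_\infty(B)\ge\E_0\big[e^{-\ell_L};\,B,\ \ell_L\le(I+\delta)L\big]\ge\tfrac\delta2e^{-(I+\delta)L}.
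\]
Apply Lemma~\ref{lem:conv} with $\Delta=1$ and $L=\lfloor(1-\delta)\log\gamma/(I+\delta)\rfloor$. For large $\gamma$ its bound on the ARL is below $\gamma$, so $\D(\gamma)\ge(1-\delta)L$. Letting $\delta\downarrow0$ proves the lower bound in (a).

\subsection{The count procedure: part (b)}

{\it False alarms.} Fix $l<k$ and a deterministic vector $n$, which determines $v$. Apply \eqref{eq:mart} on $(l\Delta,k\Delta]$ with the constants $z^i=n^i/v^i$. By \eqref{eq:comp}, the exponent is at least $S_{l,k}$ on the event that the window count equals $n$. Therefore
\[
\P_\infty\big(N(l\Delta,k\Delta]=n,\ S_{l,k}\ge b\big)\le e^{-b}.
\]
As long as no bin count has exceeded $C_0b$, every window in \eqref{eq:T} has $|n|\le C_0b^3$. A union bound gives
\[
\P_\infty(T_b=k\Delta)\le p_b:=\big(1+b^2(1+C_0b^3)^d\big)e^{-b}.
\]
Hence $\E_\infty T_b\ge\Delta\sum_{k\ge0}(1-kp_b)^+\ge\Delta/(2p_b)$, which gives the stated threshold.

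{\it Delay.} Fix $\epsilon>0$. For $k_0\Delta\ge\kappa$, define a {\it trial} starting at $k_0$ by
\[
l=k_0+\lceil\epsilon b\rceil,\qquad k=l+\lceil(1+\epsilon)b/(J\Delta)\rceil .
\]
Condition on $\F_{k_0\Delta}$, on the event $T_b>k_0\Delta$. Every bin so far then holds at most $C_0b$ events. Let $N^\circ$ consist of the clusters rooted after $k_0\Delta$, and call all other events, past or future, {\it old}. Up to a time shift, $N^\circ$ has law $\P_0$, and it is independent of the old events.

Let $\bar\Phi=\max_{i,j}\bar\Phi_{ij}$, extended by $1$ to negative arguments, and put
\[
\Xi=\sum_{\text{old events at times }t}\bar\Phi\big((l-1)\Delta-t\big).
\]
We claim that the conditional mean of $\Xi$ is $o(b)$, uniformly in $\kappa$, $k_0$ and the history. Let $\psi(t)=\sum_{a\ge0}\bar\Phi(t+a\Delta)$. Let $\chi(t)$ be the largest expected number of events in a post-change cluster that occur more than $t$ after its root. Both functions are finite and tend to zero. Put $h=(l-1-k_0)\Delta/2$, which tends to infinity. The old events fall into three groups.
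\begin{itemize}
\item Events up to time $k_0\Delta$ contribute at most $C_0b\,\psi(2h)$.
\item Their later descendants number $O(b)$ in mean. Those born by time $k_0\Delta+h$ therefore contribute $O(b\,\bar\Phi(h))$ in mean.
\item The mean number born after $k_0\Delta+h$ is $O(b\,\psi(h/2)+b\,\chi(h/2))$. To see this, split according to whether the first member of the line of descent born after $k_0\Delta$ is born after $k_0\Delta+h/2$.
\end{itemize}
This proves the claim.

The old events add $O(\Xi)$ to the window count and to $\hat R_l+\hat R_k$. The process $N^\circ$ adds $O(1)$ in mean to $\hat R_l+\hat R_k$. By \eqref{eq:lln}, $(n,v)/((k-l)\Delta)\to(x,y)$ in probability. Hence $S_{l,k}/b\to1+\epsilon$ in probability, with the same uniformity. Since $k-l\le b^2$ for large $b$, the rule stops by the end of the trial with conditional probability $1-o(1)$. Running successive trials from $k_0=\lceil\kappa/\Delta\rceil$ gives
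\[
\EDD(T_b)\le(1+o(1))\big(\epsilon\Delta+(1+\epsilon)/J\big)\,b .
\]
Letting $\epsilon\downarrow0$ proves (b).

\subsection{The upper bound in part (a)}

Take $\Delta=1$ and $\delta\in(0,1)$. In \eqref{eq:T}, replace $S_{l,k}$ by the exponent of \eqref{eq:mart} on $(l,k]$ with
\[
z^i=\delta+(1-\delta)\lambda^{*i}/\lambda^i ,
\]
where both intensities are computed from all observed events. By \eqref{eq:mart}, the false-alarm bound holds with $p_b=(1+b^2)e^{-b}$.

Use the same trials with $(1-\delta)I$ in place of $J$. At old events use $\log z^i\ge\log\delta$. At events of $N^\circ$ use $\log z^i\ge(1-\delta)\log(\lambda^{*i}/\lambda^i)$. Let $f^i$ be the contribution of the old events to $\lambda^i+\lambda^{*i}$, and let $\ell^\circ$ be the log-likelihood ratio of $N^\circ$ alone. The statistic is then at least
\[
(1-\delta)(\ell^\circ_k-\ell^\circ_l)-\sum_i\int_l^kf^i\,(dN^{\circ i}/\mu_i+dt)-\Xi\log(1/\delta).
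\]
We have $\int_l^\infty f^i\,dt=O(\Xi)$, and $f^i$ is independent of $N^\circ$. The last two terms therefore have conditional mean $o(b)$. By \eqref{eq:lln}, the first term divided by $b$ tends to $1+\epsilon$ in probability. As before, $\limsup\D(\gamma)/\log\gamma\le1/((1-\delta)I)$. Let $\delta\downarrow0$.

\subsection{Wide bins: part (c)}

For $s\in\mathbb Z_+^d$, let $\nu(s)$ be the arrival rate of pre-change clusters with count vector $s$. Then $\sum_s\nu(s)=|\mu|$, and $\nu(e_i)>0$ for each unit vector $e_i$.

Put $z_i=x_i/y_i$, $\tilde\mu_i=z_i\mu_i$ and $\tilde\alpha_{ij}=z_i\alpha_{ij}$. Since $\tilde\mu+\tilde Ax=x$, the matrix $\tilde A$ is stable, and this tilted model has mean rates $x$. Its cluster rates $\tilde\nu$ thus satisfy $\sum_s\tilde\nu(s)s=x$ and $\sum_s\tilde\nu(s)=|\tilde\mu|$. Comparing the rates of each family tree in the two models gives
\[
\tilde\nu(s)=\nu(s)\exp\Big\{\sum_i\big[s_i\log z_i-(z_i-1)(As)_i\big]\Big\}.
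\]
Summing over the support of $\nu$, we obtain
\begin{equation}\label{eq:Jcl}
\sum_s\kl(\tilde\nu(s),\nu(s))=\sum_i\big[x_i\log z_i-(z_i-1)y_i\big]=J .
\end{equation}

Let $\pi_\Delta(n)$ be the $\P_\infty$-probability that the clusters rooted in $(0,\Delta]$ all end by time $\Delta$ and have total count vector $n$. Clusters rooted in different bins are independent, so any sequence of bin counts has
\begin{equation}\label{eq:prod}
\P_\infty(n_1,\dots,n_k)\ge\prod_{l=1}^k\pi_\Delta(n_l).
\end{equation}
The number of clusters with count vector $s$ contained in $(0,\Delta]$ is Poisson. Write its mean as $\Delta\nu_\Delta(s)$. Then $\nu_\Delta(s)\to\nu(s)$ as $\Delta\to\infty$, and $\nu_\Delta(e_i)=\nu(e_i)$. For a finite subset $\mathcal S$ of the support and integers $k_s\ge0$ with $\sum_{s\in\mathcal S}k_ss=n$,
\begin{equation}\label{eq:pi}
\pi_\Delta(n)\ge e^{-|\mu|\Delta}\prod_{s\in\mathcal S}\frac{(\Delta\nu_\Delta(s))^{k_s}}{k_s!}.
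\end{equation}
Write $j_\Delta(n)=-\Delta^{-1}\log\pi_\Delta(n)$. Using only unit vectors in \eqref{eq:pi} gives $j_\Delta(n)\le C''(1+|n/\Delta|^2)$, with $C''$ independent of $\Delta$.

Now suppose $\Delta\to\infty$ and $n/\Delta\to x$. Let $\mathcal S$ contain the unit vectors. Take $k_s=\lfloor\Delta\tilde\nu(s)\rfloor$ for its other elements, and make up the total $n$ with unit vectors. Then $k_s/\Delta\to r_s$, where $r_s=\tilde\nu(s)$ for those other elements and
\[
r_{e_i}=\tilde\nu(e_i)+\sum_{s\notin\mathcal S}\tilde\nu(s)s_i>0 .
\]
Stirling's formula gives
\[
\limsup j_\Delta(n)\le\sum_{s\in\mathcal S}\kl(r_s,\nu(s))+\sum_{s\notin\mathcal S}\nu(s).
\]
As $\mathcal S$ exhausts the support, the right side tends to $J$ by \eqref{eq:Jcl}. So $\limsup j_\Delta(n)\le J$.

Under $\P_0$, the count $n_l$ lies between the stationary count and the count due to clusters rooted in bin $l$. By \eqref{eq:lln} and its stationary version, $n_l/\Delta\to x$ in $L^2$, uniformly in $l$. The two bounds on $j_\Delta$ and uniform integrability give
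\[
\sup_l\E_0\big(j_\Delta(n_l)-J\big)^+\to0\qquad\text{as }\Delta\to\infty .
\]
Fix $\delta\in(0,1)$, and take any $\Delta$ for which this supremum is at most $\delta^2/2$. By Markov's inequality, for every $k$, the product in \eqref{eq:prod} is at least $e^{-(J+\delta)k\Delta}$ with $\P_0$-probability at least $1-\delta/2$. Every set of count sequences with $\P_0$-probability at least $\delta$ contains such a sequence. Lemma~\ref{lem:conv} therefore applies to binned rules with $\eta=e^{-(J+\delta)L}$. It gives
\[
\liminf_{\gamma\to\infty}\frac{\D_\Delta(\gamma)}{\log\gamma}\ge\frac{(1-\delta)^2}{J+\delta}.
\]
This proves (c). Parts (a) and (b) give $G\le I/J$, and parts (a) and (c) give $G\ge I/J$. \qed

\section{Proof of Theorem~\ref{thm:gain}}

By Theorem~\ref{thm:delay}, it suffices to study $I/J$.

\subsection{Upper bounds}

Fix a node $i$. For a monotone change, $Y=|\lambda^*_i-\lambda_i|$ is a nonnegative combination of the $X_{ij}$, and $\E Y=|x_i-y_i|$. For $0\le t\le1$, write
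\[
V_t=(1-t)\lambda_i+t\lambda_i^*=\mu_i+W_t ,
\]
where $W_t$ is also such a combination. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E\kl(\lambda_i^*,\lambda_i)=\int_0^1(1-t)\,\E\frac{Y^2}{V_t}\,dt,\qquad
\kl(x_i,y_i)=\int_0^1(1-t)\frac{(\E Y)^2}{\E V_t}\,dt .
\end{equation}
We compare the integrands, and we may assume $\E Y>0$.

For a proportional change, $W_t=cY$ for a constant $c\ge0$. The function $w\mapsto w/(\mu_i+cw)$ is concave. Jensen's inequality under the law weighted by $Y/\E Y$, followed by Lemma~\ref{lem:ext}(a), gives
\[
\E\frac{Y^2}{\mu_i+cY}\le\frac{\E Y^2}{\mu_i+c\,\E Y^2/\E Y}\le\Big(1+\frac1{2\theta}\Big)\frac{(\E Y)^2}{\E V_t}.
\]
This is the upper bound in (i).

In general, $Y$ and $V_t$ are increasing functions of the Poisson process of clusters. The Harris--FKG inequality states that square-integrable increasing functions of a Poisson process have nonnegative covariance \cite[Theorem 20.4]{lp}. Apply it to $\min(Y^2,M)$ and $-1/V_t$, and let $M\to\infty$. Together with Lemma~\ref{lem:ext}(a), this yields
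\begin{equation}\label{eq:fkg}
\E\frac{Y^2}{V_t}\le\E Y^2\;\E\frac1{V_t}\le\Big(1+\frac1{2\theta}\Big)\frac{(\E Y)^2}{\E V_t}\cdot\E\frac{\E V_t}{V_t}.
\end{equation}
Since $1/V=\int_0^\infty e^{-sV}ds$, Lemma~\ref{lem:ext}(a) bounds the last factor by $\E(1-\rho_t+\rho_tZ_\theta)^{-1}$, where $\rho_t=\E W_t/\E V_t$. Under the restriction in (ii) we have $\rho_t\le\rho$, and in any case $\rho_t\le1$.

The function $\rho\mapsto\E(1-\rho+\rho Z_\theta)^{-1}$ is convex. It is at least $1$ by Jensen's inequality and equals $1$ at $\rho=0$, so it is nondecreasing. This proves the upper bounds in (ii). The formula for $K(\theta,1)$ follows from
\[
\E Z_\theta^{-1}=\int_0^\infty\E e^{-sZ_\theta}\,ds=\theta\int_0^\infty e^{-\theta\Ein(z)}\,dz .
\]
As $\Ein(z)=\log z+O(1)$ for $z\to\infty$, it is finite exactly when $\theta>1$.

In (iii), all coefficients of $W_t$ are at most one. For $\theta>1/2$, Lemma~\ref{lem:ext}(b) bounds the last factor of \eqref{eq:fkg} by
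\[
\int_0^\infty\Big(1+\frac s{2\theta}\Big)^{-2\theta}ds=\frac{2\theta}{2\theta-1}.
\]

\subsection{Examples}

Take the exponential kernel with $\beta=1$ and all $\mu_i=\theta$. Write $X_j$ for $X_{ij}$. Matrix entries that are not specified are zero.

{\it Parts (i) and (ii).} Let $d=3$, $\alpha_{31}=\alpha^*_{31}=a\ge0$ and $\alpha^*_{32}=\epsilon>0$. Both matrices are nilpotent and hence stable. Nodes 1 and 2 are Poisson, so $X_1/\theta$ and $X_2/\theta$ are independent copies of $Z_\theta$. By \eqref{eq:taylor} and Fatou's lemma,
\[
\liminf_{\epsilon\to0}\frac IJ\ge\E Z_\theta^2\cdot\E\frac{1+a}{1+aZ_\theta}=K\Big(\theta,\frac a{1+a}\Big).
\]
The choice $a=0$ proves (i). If $a/(1+a)<\rho<1$, the restriction in (ii) holds for small $\epsilon$. For $0<\rho\le1$, let $a/(1+a)\uparrow\rho$ and use Fatou's lemma again. This proves (ii).

{\it Part (iii).} Let $d=2$, $\alpha_{11}=\alpha^*_{11}=a<1$ and $\alpha^*_{12}=\epsilon\le1$. Let $X^0$ be the part of $X_1$ due to clusters rooted at node 1. It is independent of $X_2$, and $\E(X_1-X^0)=\epsilon\theta/(1-a)$ tends to zero with $\epsilon$. Put $\Gamma_a=(1-a)X^0/\theta$. As above,
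\[
\liminf_{\epsilon\to0}\frac IJ\ge\Big(1+\frac1{2\theta}\Big)\E\frac1{1-a+a\Gamma_a}.
\]
For $X^0$, equation \eqref{eq:ode} reads $\dot u=-u+ag(u)$. Change variables in \eqref{eq:Psi}, first from $t$ to $u$ and then to $r=u/(1-a)$. This gives
\[
-\log\E e^{-s\Gamma_a}=\theta\int_0^{s/\theta}\frac{dr}{1+r\,q((1-a)r)}\longrightarrow2\theta\log\Big(1+\frac s{2\theta}\Big)\qquad\text{as }a\uparrow1 .
\]
So $\Gamma_a$ converges in law to a gamma variable with shape $2\theta$ and mean one. The inverse moment of this limit is $2\theta/(2\theta-1)$ for $\theta>1/2$ and infinite otherwise. Fatou's lemma proves (iii).

{\it Part (iv).} Let $d=3$, $\alpha_{31}=1$ and $\alpha^*_{32}=1$, so that node 3 changes its parent. Then $x=y$, so $J=0$. Since $X_1$ and $X_2$ are independent and nondegenerate, $I>0$. \qed

\section{Proof of Theorem~\ref{thm:finite}}

Rescale time so that $\beta=1$ and $\mu_j\ge\theta$. Put $\tau=2\D(\gamma)+1$, which is finite because the constant rule $T=\gamma$ is allowed. Unmarked expectations are under $\P_0$. We bound the information available by time $\tau$, and then show that counting collects as much within a time $O((1+1/\theta)\tau)$.

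\subsection{Information available by time $\tau$}

Let $H=\E\ell_\tau$. By data processing, every $B\in\F_\tau$ satisfies $H\ge\P_0(B)\log(1/\P_\infty(B))-\log2$. So $\P_0(B)\ge1/2$ implies $\P_\infty(B)\ge e^{-2H}/4$.

Some rule has ARL at least $\gamma$ and delay at most $\tau/2$. Given any history on which it has not yet stopped, it stops within $\tau$ after a change with probability at least $1/2$. The pre-change process has independent increments, so without a change it does so with probability at least $e^{-2H}/4$. Therefore
\begin{equation}\label{eq:gam}
\gamma\le4\tau e^{2H}.
\end{equation}

Let $X^j_t=\int_{(0,t)}e^{-(t-s)}dN^j_s$, $Y_t=A^*X_t$, $m(t)=\mu+\E Y_t$ and $\Lambda=A^*-\Id$. Then $dX=(\mu+\Lambda X)\,dt+dM$, where $M$ is the compensated counting process. The matrices $e^{\Lambda t}$ are nonnegative, and
\[
\dot m=\Lambda m+\mu=e^{\Lambda t}A^*\mu\ge0,\qquad
\E X_t=\int_0^te^{\Lambda s}\mu\,ds=\int_0^te^{-(t-s)}m(s)\,ds\le m(t).
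\]
For $w\ge0$, put $v(r)=e^{\Lambda^{\top}r}w$. Then $v_j\le\mu\cdot v/\theta$. Also $e^{\Lambda(t-s)}m(s)\le m(t)$, so $m(s)\cdot v(t-s)\le w\cdot m(t)$. Hence
\begin{equation}\label{eq:var}
\Var(w\cdot X_t)=\int_0^t\sum_jm_j(s)\,v_j(t-s)^2\,ds\le\frac{w\cdot m(t)}\theta\,\E(w\cdot X_t).
\end{equation}
Define
\[
c=\frac1{192},\qquad\bar y=A^*m(\tau),\qquad\xi_i=\log(1+c\bar y_i/\mu_i),\qquad Q=\xi\cdot\bar y>0 .
\]
For $t\le\tau$ and $Y=Y^i_t$, we have $\E Y\le\bar y_i$, and \eqref{eq:var} gives $\E Y^2\le(1+1/\theta)\bar y_i\,\E Y$. Jensen's inequality under the law weighted by $Y$ gives
\[
\E\kl(\mu_i+Y,\mu_i)\le\E\Big[Y\log\Big(1+\frac Y{\mu_i}\Big)\Big]\le\bar y_i\log\Big(1+\frac{(1+1/\theta)\bar y_i}{\mu_i}\Big)\le\frac{1+1/\theta}c\,\bar y_i\xi_i .
\]
The last step uses $\log(1+az)\le a\log(1+z)$ for $a\ge1$. Summing over $i$ and integrating over $t$ gives
\begin{equation}\label{eq:Hbd}
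H\le\tau(1+1/\theta)\,Q/c .
\end{equation}

\subsection{Lower tail of the excitation}

We claim that
\begin{equation}\label{eq:low}
\E\exp\{-\theta\,\xi\cdot Y_t/Q\}\le e^{-\theta/6}\qquad\text{for all }t\ge\sigma:=2\tau+1 .
\end{equation}
Let $u$ solve \eqref{eq:ode} with $u(0)=\theta A^{*\top}\xi/Q$, and let $p=\sum_j\mu_jg(u_j)$. As in \eqref{eq:Psi}, the left side of \eqref{eq:low} equals $\exp(-\int_0^tp)$.

On $[0,2\tau]$, put $h(s)=m(\tau-s/2)\cdot u(s)$. Then $h(0)=\theta$ and $h(2\tau)=\mu\cdot u(2\tau)$. Using $A^*m=\dot m+m-\mu$, we find
\[
-\dot h=p+m\cdot(u-g(u))+\dot m\cdot(u/2-g(u)),
\]
where $m$ and $\dot m$ are evaluated at $\tau-s/2$. Whenever $h\le\theta$, we have $m_ju_j\le\theta\le\mu_j\le m_j$. Then $u_j\le1$, so $g(u_j)\ge u_j/2$ and the last term is nonpositive. Also $m_j(u_j-g(u_j))\le m_ju_jg(u_j)\le\mu_jg(u_j)$. Thus $-\dot h\le2p$ whenever $h\le\theta$.

If $h(2\tau)<\theta/2$, integrating from the last time at which $h=\theta$ gives $\int_0^{2\tau}p\ge\theta/4$. Otherwise, $\dot u_j\ge-u_j$ gives $\mu\cdot u\ge\theta/(2e)$ on $[2\tau,2\tau+1]$. On that interval, concavity of $g$ and $\mu_j\ge\theta$ give
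\[
p\ge\theta\sum_jg(\mu_ju_j/\theta)\ge\theta\,g(\mu\cdot u/\theta)\ge\theta\,g(1/(2e))>\theta/6 .
\]
Either way, \eqref{eq:low} holds.

\subsection{The binned rule}

Let $L$ be the least multiple of $\Delta$ with $L\ge4c^{-2}(1+1/\theta)\tau$. Define
\[
S=\xi\cdot N(0,L]-L\sum_i\mu_i(e^{\xi_i}-1),\qquad b=cLQ/2-\log4 .
\]
Since $\E_\infty e^S=1$, we have $\P_\infty(S\ge b)\le e^{-b}$. We now show that $\P_0(S\ge b)\ge1/2$.

The interval $(0,L]$ contains $k=\lfloor L/(2\sigma)\rfloor$ disjoint intervals of length $2\sigma$. As $\sigma\le3\tau$, we have $k\ge L/(4\sigma)\ge17/\theta$. For the $r$th interval, keep only the clusters rooted in it, and let $V_r$ be the time average of $\xi\cdot Y/Q$ over its second half. The $V_r$ are independent. By \eqref{eq:low} and Jensen's inequality, $\E e^{-\theta V_r}\le e^{-\theta/6}$. Hence $\P_0(\sum_rV_r<k/12)\le e^{-\theta k/12}\le1/4$. With probability at least $3/4$, therefore,
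\begin{equation}\label{eq:e1}
\int_0^L\xi\cdot Y_t\,dt\ge\frac{\sigma Qk}{12}\ge\frac{LQ}{48}.
\end{equation}

Let $a=\max(1,\max_i\xi_i)$, and apply \eqref{eq:mart} under $\P_0$ with $z^i=e^{-\xi_i/a}$. With probability at least $3/4$,
\begin{equation}\label{eq:e2}
\xi\cdot N(0,L]\ge\sum_ia\,g(\xi_i/a)\int_0^L(\mu_i+Y_t^i)\,dt-a\log4 .
\end{equation}
We use three elementary bounds:
\[
a\,g(\xi_i/a)\ge\max\{g(\xi_i),\xi_i/2\},\qquad
\mu_i\big(e^{\xi_i}-1-g(\xi_i)\big)=c\bar y_ig(\xi_i)\le c\bar y_i\xi_i,\qquad
a\le1+\frac{cQ}\theta .
\]
The last holds because $\xi_i^2\le\xi_i\,c\bar y_i/\mu_i\le cQ/\theta$. When both \eqref{eq:e1} and \eqref{eq:e2} hold,
\[
S\ge\frac{LQ}{96}-cLQ-\Big(1+\frac{cQ}\theta\Big)\log4\ge b ,
\]
since $c=1/192$ and $L\ge3/\theta$. Thus $\P_0(S\ge b)\ge1/2$.

Now compute $S$ on consecutive blocks of length $L$, and stop at the end of the first block with $S\ge b$. This is a binned rule. By \eqref{eq:gam}, \eqref{eq:Hbd} and $L\ge16\tau$, its ARL is at least
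\[
Le^b=\frac L4e^{cLQ/2}\ge4\tau e^{2H}\ge\gamma .
\]
After a change, the next block starts within time $L$. The statistic $S$ increases with the counts. In each later block, the clusters rooted in that block alone give $S\ge b$ with probability at least $1/2$, independently of the past. The delay is therefore at most
\[
3L\le24\cdot192^2\,(1+1/\theta)\,(\D(\gamma)+1)+3\Delta .
\]
Since $24\cdot192^2<10^6$, the theorem follows. \qed

\end{document}
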